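# When Sharp Bounds under Verification Bias Can Be Estimated: A Dichotomy for Order and Odds-Ratio Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample mixes measurements from a distribution $F$ of interest with irrelevant ones. A measurement $x$ from $F$ is verified with unknown probability $v(x)$, and an irrelevant one never is. A mean of $F$ is then identified only up to sharp bounds, which restrictions on $v$ can tighten. This paper determines when the tighter bounds can be estimated. The restrictions considered are lower semicontinuous bounds on the odds ratio of verification between pairs of points, such as monotonicity in several variables. The distribution of the measurements may range over any class that is closed under absolute continuity.

Exactly one of two things happens. Either the mean of every bounded function has confidence bounds that are valid at every sample size and converge to the sharp bounds, or some sharp bound has no consistent estimator at all. The second case occurs precisely when the class contains a *ladder*, a continuum of pairs of points that the restriction links more tightly within pairs than across them. Over all distributions, monotonicity in two variables gives estimable bounds and monotonicity in three does not. If $v$ is monotone in the measurement and arbitrary in one continuous covariate, consistent estimation fails even over bounded densities, provided they may vanish. The same criterion governs monotone instrumental variable bounds.

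**Keywords** Consistency, Monotonicity, Nondetect, Partial Identification.

## 1 Background

In trace analysis by gas chromatography and mass spectroscopy, the instrument returns a concentration and the result of a test that the right compound was isolated. A pass is trusted, but a failure is ambiguous. Lambert and Tierney (1997) asked what the ambiguous measurements reveal about the pollutant. They derived sharp bounds on its mean and studied how assumptions about the verification probability $v$ change them.

Their nonparametric maximum likelihood estimate (mle) behaved in three ways. With $v$ unrestricted, it recovered the identified set. With $v$ nondecreasing and no ties in the data, it collapsed to one distribution. With $v$ unrestricted but common to two regions, and again no ties, it ignored the assumption. They also noted that verification depends on the other compounds in a sample, and they called for an extension to covariates.

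Is the likelihood at fault in the last two cases, or are the sharp bounds beyond the reach of data? We show that the likelihood is at fault in the second case and can be repaired. In the third case no method is consistent for all distributions. Moreover, the third case displays the only obstruction. Among the restrictions of Section 2, sharp bounds are estimable exactly when the pattern of the two-region model, which we call a ladder, is absent (Theorem 5). Consequently, if all the sharp bounds can be estimated consistently, however slowly, then they can also be approached by confidence bounds with finite-sample coverage.

Related bounds are common in econometrics (Manski, 1990; Manski and Pepper, 2000), where inference usually rests on a smooth estimate of a regression function (Chernozhukov, Lee and Rosen, 2013). Without smoothness, Robins and Ritov (1997), Shah and Peters (2020), Barber (2020) and Müller, Luo and Barber (2025) found problems that admit no useful uniformly valid inference. We borrow the resampling argument of the last two papers. Such results leave room for estimators that are consistent at each fixed distribution. Criteria for consistency in that sense were given by Le Cam and Schwartz (1960), by Dembo and Peres (1994) and, for tests with open decision regions, by Boeken, Skapinakis, Genin and Mooij (2026). Those criteria concern the topology of sets of distributions. Ours can be read from the restriction itself, and it applies to all measurable estimators. A finite analogue of a ladder, the induced matching, appears in lower bounds for testing monotonicity (Fischer et al., 2002).

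Section 2 sets out the model and Section 3 defines ladders. Section 4 gives the estimators, the impossibility theorem and the dichotomy. Section 5 treats several regions, covariates and instrumental variables, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 The Statistical Model

The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent with common distribution $p$. Here $X_i$ lies in a Polish space $\mathcal X$ and may include covariates, and $Y_i=1$ if the measurement is verified. Functions and statistics are taken to be universally measurable. A *model* $(\pi,F,G,v)$ with $\pi\int v\,dF>0$ *generates* $p$ if

$$p(dx,1)=\pi v(x)F(dx),\qquad p(dx,0)=\pi(1-v(x))F(dx)+(1-\pi)G(dx).$$

We always assume $P(Y=1)>0$. Write $p_X$ for the distribution of $X$ and $r(x)=P(Y=1\mid X=x)$. A model can also be written as $(\nu,a,v)$, where $\nu=\pi F+(1-\pi)G$ and $a=\pi\,dF/d\nu$ takes values in $[0,1]$. It generates $p$ exactly when $\nu=p_X$ and $av=r$ almost everywhere.

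Let $c:\mathcal X^2\to[0,\infty]$ be lower semicontinuous, with $c(x,x)=0$ and $c(x,z)\le c(x,x')+c(x',z)$. Symmetry is not required. Call $v$, or its logit $\ell=\log\{v/(1-v)\}\in[-\infty,\infty]$, *admissible* if

$$\ell(x)\le \ell(z)+c(x,z)\quad\text{whenever } c(x,z)<\infty. \tag{1}$$

Equivalently, $e^{-c(x,z)}v(x)(1-v(z))\le v(z)(1-v(x))$ for such pairs. A model is admissible if its $v$ is.

If $\preceq$ is a closed preorder, take $c(x,z)=0$ when $x\preceq z$ and $c(x,z)=\infty$ otherwise. Then (1) says that $v$ preserves the order. These *order restrictions* include monotonicity in some coordinates, independence of others, and the absence of any restriction. Finite positive values of $c$ give Hölder conditions on $\ell$ and odds-ratio bounds like those of Rosenbaum (1987).

Let $\mathcal F(p)$ be the set of $F$ in admissible models that generate $p$. It is nonempty, because $v\equiv1$ is admissible. For a Borel function $\phi:\mathcal X\to[0,1]$, put $T(F)=\int\phi\,dF$. The *sharp lower bound* is

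$$T_L(p)=\inf\{T(F):F\in\mathcal F(p)\}.$$

Upper bounds follow on replacing $\phi$ by $1-\phi$.

Finally, a *design class* is a set $\mathcal M$ of distributions on $\mathcal X$ such that $\mu\in\mathcal M$ and $\nu\ll\mu$ imply $\nu\in\mathcal M$. The main examples are all distributions and all distributions with a Lebesgue density.

## 3 Identifiability

Condition (1) constrains all pairs of points, but a sample contains only pairs drawn independently. Call a model *almost admissible* if (1) holds for $F\times F$-almost every pair. Let $\mathcal F^\circ(p)$ and $T_L^\circ(p)$ be the set and the bound obtained from almost admissible models. Then $\mathcal F(p)\subseteq\mathcal F^\circ(p)$ and $T_L^\circ(p)\le T_L(p)$.

The larger set has a linear description. Put $b=a-r$ and multiply the second form of (1) by $a(x)a(z)$. This shows that $\mathcal F^\circ(p)$ consists of the distributions proportional to $(r+b)\,p_X$, where $0\le b\le 1-r$ and

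$$e^{-c(x,z)}r(x)b(z)\le r(z)b(x)\quad\text{for $p_X\times p_X$-almost all $(x,z)$ with } c(x,z)<\infty. \tag{2}$$

The two sets can differ. If two regions share $v$, the restriction compares only equal measurements from different regions. For continuous measurements, (2) is then vacuous. The next definition isolates this feature.

**Definition** A *ladder* is a random pair $(U,Z)$ in $\mathcal X^2$ whose marginal distributions $\lambda_U$ and $\lambda_Z$ are mutually singular, and which for some constants $0\le\kappa<\kappa'<\infty$ satisfies

$$c(U,Z)\le\kappa\quad\text{and}\quad c(U',Z)>\kappa'\quad\text{almost surely}.$$

Here $(U',Z')$ is an independent copy of $(U,Z)$. A design class *contains* the ladder if it contains $\lambda=(\lambda_U+\lambda_Z)/2$.

**Theorem 1** *(a) Suppose the design class $\mathcal M$ contains no ladder. If $F\in\mathcal M$ and $v$ satisfies (1) for $F\times F$-almost every pair, then $v$ agrees $F$-almost everywhere with an admissible function. In particular, $\mathcal F^\circ(p)=\mathcal F(p)$ whenever $p_X\in\mathcal M$.*

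*(b) An order restriction has a ladder if and only if there is an uncountable Borel set of pairs $(x,z)$, with $x\preceq z$ and $x\ne z$, such that points from different pairs are never comparable.*

## 4 Estimation

The ordinary mle of $\mathcal F(p)$ is $\mathcal F(\hat p)$, where $\hat p$ is the empirical distribution. Without ties, it forces $v=1$ at each verified point, and it lets an unverified point belong to $F$ only if $v=0$ there. An unverified $X_j$ is therefore discarded as soon as $c(X_i,X_j)<\infty$ for a single verified $X_i$. This is the collapse seen by Lambert and Tierney. Both procedures below avoid it by fitting the $Y_i$ only on average over cells.

Fix nested finite Borel partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathcal X$ that separate points. Choose $k_n\to\infty$ so slowly that $M_n=2\cdot 8^{k_n}|\mathcal A_{k_n}|$ satisfies $M_n\log n/n\to0$.

### 4.1 Weighted Empirical Distributions

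Give observation $i$ the weight $Y_i+b_i$, where $0\le b_i\le1-Y_i$. For all cells $A,B$ in $\mathcal A_1\cup\dots\cup\mathcal A_{k_n}$, require that

$$\frac1{n^2}\sum\left\{e^{-c(X_i,X_j)}Y_ib_j-Y_jb_i\right\}\le n^{-1/3}, \tag{3}$$

where the sum is over $i,j$ with $X_i\in A$, $X_j\in B$ and $c(X_i,X_j)<\infty$. Let $\hat{\mathcal F}_n$ be the set of resulting weighted empirical distributions, normalized to have mass one. The use of cells and of a vanishing slack follows work on moment inequalities (Chernozhukov, Hong and Tamer, 2007; Andrews and Shi, 2013). The constraints are linear in the $b_i$, so the extremes of a mean over $\hat{\mathcal F}_n$ solve linear fractional programs.

**Theorem 2** *For every $p$ and every $p_X$-integrable $\psi:\mathcal X\to\mathbb R^d$, the set $\{\int\psi\,dF:F\in\hat{\mathcal F}_n\}$ converges almost surely, in Hausdorff distance, to $\{\int\psi\,dF:F\in\mathcal F^\circ(p)\}$.*

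### 4.2 A Grouped Likelihood

Given a candidate model $(\nu,a,v)$, classify an observation by its cell in $\mathcal A_{k_n}$, by $Y$, and by the dyadic intervals of length $2^{-k_n}$ that contain $a(X)$, $v(X)$ and $\phi(X)$. This gives $M_n$ groups. Let $\hat q_j$ be the observed proportion in group $j$, and let $q_j$ be its probability under the candidate. Define

$$D_n(t)=\inf\sum_j\hat q_j\log(\hat q_j/q_j),$$

where the infimum is over the set $H_t$ of admissible models with $T(F)\le t$. For $0<\alpha<1$, put

$$P_n(t)=\min\{1,(n+1)^{M_n+2}e^{-nD_n(t)}\},\qquad L_n(\alpha)=\min[1,\inf\{t:P_n(t)>\alpha\}].$$

Multinomial likelihood ratios were studied in this way by Hoeffding (1965) and, on growing partitions, by Tusnády (1977). Grouping by a model's own probabilities is the device of Hosmer and Lemeshow (1980).

Let $I$ denote Kullback–Leibler divergence. Let $K(t)$ be the infimum of $I(p\|p')$ over the $p'$ generated by almost admissible models with $T(F)\le t$. The function $K$ is nonincreasing, with values in $[0,\infty]$.

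**Theorem 3** *The following hold for every $p$.*

*(a) $P\{L_n(\alpha)\le T_L^\circ(p)\text{ for all }n\}\ge1-\alpha$, and $L_n(\alpha)\to T_L^\circ(p)$ almost surely.*

*(b) If a statistic $L$ based on $n$ observations satisfies $P_{p'}\{L>T_L(p')\}\le\alpha$ for all $p'$, then $P_p\{L>T_L^\circ(p)\}\le\alpha$.*

*(c) Let $t$ be a continuity point of $K$. Then $-n^{-1}\log P_n(t)\to K(t)$ almost surely. Any p-values $P_n'$ that are valid under all of $H_t$ satisfy $\limsup\,(-n^{-1}\log P_n')\le K(t)$ almost surely.*

Thus $T_L^\circ$ is the best limit available to confidence bounds that are valid for all distributions, and the grouped likelihood has the optimal Bahadur exponent. For a general null hypothesis, Ram and Ramdas (2026) characterize that exponent abstractly and attain it with a test tailored to the alternative. Here it is explicit, and one test attains it at every $p$.

### 4.3 Ladders Prevent Estimation

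Theorem 3(b) leaves open whether one could reach $T_L$ by giving up finite-sample validity. The next theorem shows that one cannot. Call a ladder *labelled* if there is a Borel function $w:\mathcal X\to[0,1]$ such that $w(U)$ and $w(Z)$ are uniform and $c(x,z)>\kappa'$ whenever $w(x)\ne w(z)$.

**Theorem 4** *Let $(U,Z)$ be a ladder, and suppose that*

$$\operatorname{cov}\{\phi(Z),1/v_0(Z)\}<0\quad\text{for some admissible } v_0\ge1/2. \tag{4}$$

*Every ladder has such a $\phi$. There is an $\eta>0$ with the following property. Suppose $\hat T_n\to T_L(p)$ in probability whenever $p_X$ has a $\lambda$-density bounded away from zero and infinity. Then for some $p$ with $p_X\ll\lambda$,*

$$\limsup_{n\to\infty}P_p\{\hat T_n>T_L(p)+\eta\}=1.$$

*If the ladder is labelled, this $p$ can be chosen with $dp_X/d\lambda\le2$.*

The error is on the unsafe side. A lower confidence bound that is sharp at the well-behaved distributions must, at some fixed distribution, have coverage tending to zero along a subsequence.

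Combining the four theorems gives the main result.

**Theorem 5** *For any restriction (1) and any design class $\mathcal M$, the following are equivalent.*

1. *$\mathcal M$ contains no ladder.*
2. *$\mathcal F^\circ(p)=\mathcal F(p)$ whenever $p_X\in\mathcal M$.*
3. *For every Borel $\phi:\mathcal X\to[0,1]$ and every $\alpha$, there are lower confidence bounds for $T_L(p)$ that have coverage at least $1-\alpha$ for all $n$ and $p$, and that converge almost surely to $T_L(p)$ whenever $p_X\in\mathcal M$.*
4. *For every such $\phi$, some estimator converges in probability to $T_L(p)$ whenever $p_X\in\mathcal M$.*

Indeed, Theorem 1 shows that the first statement implies the second, and Theorem 3 that the second implies the third. The third plainly implies the fourth, and Theorem 4 shows that the fourth implies the first.

## 5 Examples

One observation rules out many ladders. By the triangle inequality, a ladder must satisfy

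$$c(U',U)>\kappa'-\kappa\quad\text{almost surely}. \tag{5}$$

### 5.1 The Love Canal Models

Let $X$ consist of a measurement in $[0,1]$ and a region label, which we treat as random.

Suppose $v$ is nondecreasing in each region, whether or not the regions share it. Two independent points lie in the same region with positive probability, and they are then comparable. So (5) fails and there is no ladder. Theorem 3 gives sharp confidence bounds. If both regions produce verified measurements, Theorem 2 also gives consistent estimates of the sharp bounds on the difference of the regional means, since that difference is a continuous function of finitely many integrals.

Suppose instead that the regions share an otherwise arbitrary $v$. Let $U$ and $Z$ be the same uniform measurement, placed in different regions. This is a labelled ladder, and (4) holds with $\phi(x)=x$ and $v_0(x)=(1+x)/2$. The sharp lower bound on the mean measurement has no consistent estimator, even over bounded densities.

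### 5.2 Covariates

**Theorem 6** *Let $\mathcal X$ be a unit cube. Suppose $v$ is nondecreasing in $d_m$ coordinates, does not depend on $d_e$ others, and is arbitrary in the remaining $d_a$. Assume $d_m+d_e\ge1$.*

*(a) If $d_a\ge1$, there is a labelled ladder for which $\lambda$ is uniform on the cube.*

*(b) If $d_a=0$, the class of distributions with a Lebesgue density contains no ladder.*

*(c) If $d_a=0$, the class of all distributions contains a ladder if and only if $d_m\ge2$ and $d_m+d_e\ge3$.*

*When $d_m\ge1$, the ladders in (a) and (c) can be chosen to satisfy (4) with $\phi$ equal to the first monotone coordinate.*

Suppose that verification increases with the measurement and decreases with the concentrations of interfering compounds. With one interfering compound, the sharp bounds are estimable over all distributions. With two they are not, although assuming a joint density restores estimability. A density does not help when $v$ depends arbitrarily on a covariate.

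For a numerical illustration, let the measurement $x$ and a covariate $w$ be independent uniforms. Let $r=1$ for $x<1/2$ and $r=1/2$ otherwise. With $v$ unrestricted, the mean of $F$ ranges over $[5/12,1/2]$. If $v$ is nondecreasing in $x$ for each $w$, then $v=1$ almost everywhere and the mean is identified as $5/12$. But (2) is vacuous. By Theorem 3(b), every upper confidence bound that is valid for all distributions is at least $1/2$ with probability at least $1-\alpha$, at every sample size.

A known Hölder bound in the covariate changes this. Take $c\{(x,w),(x',w')\}=C|w-w'|^\beta$ when $x\le x'$, and $c=\infty$ otherwise, where $0<\beta\le1$. Two independent points have arbitrarily close covariates with positive probability. By symmetry (5) fails, so there is no ladder.

### 5.3 Monotone Instrumental Variables

Suppose $X$ is always observed, an outcome in $[0,1]$ is sometimes missing, and the regression of the outcome on $X$ preserves a closed preorder. Let $Y$ be the outcome with missing values replaced by zero, and let $r(x)=E(Y\mid X=x)$. The sharp lower bound on the mean outcome is

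$$B(p)=\inf\Big\{\int m\,dp_X:\ m:\mathcal X\to[0,1]\text{ preserves the order},\ m\ge r\text{ almost everywhere}\Big\}.$$

No upper constraint on $m$ is needed, because $m$ can be replaced by its minimum with the true regression. This formulation covers the instrumental variable bounds of Manski (1990) and the monotone instrumental variable bounds of Manski and Pepper (2000).

**Theorem 7** *If the design class $\mathcal M$ contains no ladder, there are lower confidence bounds for $B(p)$ that are valid for all $n$ and $p$ and converge almost surely to $B(p)$ whenever $p_X\in\mathcal M$. If $\mathcal M$ contains a ladder, no estimator of $B(p)$ is consistent for all $p$ with $p_X\in\mathcal M$. For a labelled ladder this remains true under the restriction $dp_X/d\lambda\le2$.*

Theorem 6 therefore classifies these bounds too, with $d_m$ monotone instruments, $d_e$ ordinary instruments and $d_a$ conditioning covariates.

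## 6 Discussion

An assumption can tighten the identified set through comparisons that a random sample never makes. For restrictions of the form (1), this can happen exactly when there is a ladder. The bound $T_L^\circ$ retains the part of the assumption that valid inference can use, and it is always estimable. Without a ladder it is the sharp bound.

The results have limits. The confidence bounds require a bounded $\phi$. The grouped likelihood is conservative in small samples, and we have no efficient algorithm for it, although the estimator of Section 4.1 is easy to compute. Its optimality concerns error exponents at fixed alternatives, and we give no rate of convergence for the bounds. The counterexamples have densities that vanish on part of the space, so they do not rule out consistency when the density is assumed to be bounded below. Restrictions that involve three or more points at a time, such as concavity, are not covered, and neither are censored measurements.

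## APPENDIX: PROOFS OF THEOREMS

**Envelopes** Constants are admissible logits, and admissibility is preserved by maxima and by adding a constant. For a Borel set $S$ and a Borel function $g:S\to[-\infty,\infty]$, define the envelope

$$g^*(z)=\sup\{g(x)-c(x,z):x\in S,\ c(x,z)<\infty\},$$

with $\sup\emptyset=-\infty$. The sets $\{g^*>u\}$ are analytic, so $g^*$ is universally measurable. It is admissible by the triangle inequality. If $g$ satisfies (1) on $S$, then $g^*=g$ on $S$.

**A compact space** Let $\bar{\mathcal X}$ be the compact metrizable space of nested sequences of cells of $\mathcal A_1,\mathcal A_2,\dots$. The map that sends a point to its sequence of cells is Borel and one-to-one, so it identifies $\mathcal X$ with a Borel subset of $\bar{\mathcal X}$. Indicators of cells are continuous on $\bar{\mathcal X}$. The following lemma lets us pass to the limit in constraints that are not continuous there.

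**Lemma 1** *Let $\mathcal S$ be a compact metric space. Let $\Psi(x,s,x',s')$ be bounded and Borel, and continuous in $(s,s')\in\mathcal S^2$ uniformly over $(x,x')$. Almost every sample sequence has the following property. For any choice of marks $s_{ni}\in\mathcal S$, if the empirical distributions $R_n$ of the $(X_i,s_{ni})$ converge weakly on $\bar{\mathcal X}\times\mathcal S$ to $R$ along a subsequence, then $R$ has first marginal $p_X$ and $\int\Psi\,dR_n^2\to\int\Psi\,dR^2$ along that subsequence.*

*Proof.* The claim about the marginal is the strong law for countably many cells. By a partition of unity, $\Psi$ is a uniform limit of finite sums of terms $\psi(x,x')g(s,s')$, with $\psi$ bounded and Borel and $g$ continuous, $|g|\le1$. It suffices to treat one such term.

Given $\epsilon$, choose $\psi'$ constant on products of cells of some $\mathcal A_k$, with $\int|\psi-\psi'|\,dp_X^2<\epsilon$. The integrals of the continuous function $\psi'g$ converge. Replacing $\psi$ by $\psi'$ changes the integral under $R^2$ by less than $\epsilon$. It changes the integral under $R_n^2$ by at most $n^{-2}\sum_{i,j}|\psi-\psi'|(X_i,X_j)$. This is eventually below $\epsilon$ by the strong law for U-statistics. Only countably many such laws are used, and none involves the marks. ∎

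**Proof of Theorem 1** (a) We use a consequence of the duality theorem of Kellerer (1984); see also Beiglböck, Goldstern, Maresch and Schachermayer (2009). For a Borel set $E\subseteq\mathcal X^2$, either some distribution with both marginals $F$ gives $E$ positive probability, or $E\subseteq(N\times\mathcal X)\cup(\mathcal X\times N)$ for a Borel set $N$ with $F(N)=0$.

Take a Borel version of $\ell$. The pairs that violate (1) form the union of the sets

$$E=\{(x,z):\ell(x)>u,\ \ell(z)<u',\ c(x,z)\le\kappa\}$$

over rationals $u,u',\kappa$ with $0\le\kappa<u-u'$.

Suppose the first alternative holds for one of these sets. Condition the distribution on $E$ to obtain a pair $(U,Z)$. Its marginals are mutually singular and absolutely continuous with respect to $F$. The law of $(U',Z)$ is absolutely continuous with respect to $F\times F$, so this pair satisfies (1) almost surely. Hence $c(U',Z)>u-u'$, and $(U,Z)$ is a ladder contained in $\mathcal M$. This contradicts the hypothesis.

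So the second alternative holds for every $E$, and (1) holds for all pairs outside a single null set. The envelope of $\ell$ from the complement of that set is the required function. For the last claim, note that $F\ll p_X$ and that changing $v$ on an $F$-null set does not change $p$.

(b) Given such a set of pairs, any nonatomic distribution on it is a ladder with $\kappa=0$ and $\kappa'=1$.

Conversely, the law of a ladder is concentrated on pairs with $x\preceq z$ and $x\neq z$. It is nonatomic, since an atom would give $U'\preceq Z$ with positive probability. A theorem of Mycielski (1967) states that, for a nonatomic probability on a standard Borel space and a null set of its square, there is an uncountable Borel set no two distinct elements of which form a pair in the null set. This gives an uncountable Borel set of pairs with $x'\not\preceq z$ for all distinct members $(x,z)$ and $(x',z')$. By transitivity, any comparison between points of two different pairs would imply $x'\preceq z$ or $x\preceq z'$. ∎

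**Proof of Theorem 2** The sets in question are eventually nonempty and uniformly bounded. It suffices to show that each point in a countable dense subset of the target is a limit of estimates, and that every limit point of estimates lies in the target.

Let $b$ satisfy (2), and put $b_i=(1-Y_i)b(X_i)/(1-r(X_i))$, with $0/0=0$. Then $E(b_i\mid X_i)=b(X_i)$. The diagonal terms in (3) vanish. The other terms lie in $[-1,1]$ and have nonpositive mean. By the inequality of Hoeffding (1963) for U-statistics, each constraint fails with probability at most $\exp(-\lfloor n/2\rfloor n^{-2/3}/2)$. There are at most $M_n^2$ constraints, so almost surely all of them hold for large $n$. The weighted mean of $\psi$ converges to $\int\psi(r+b)\,dp_X/\int(r+b)\,dp_X$.

Conversely, take any feasible weights along a subsequence, and use $(Y_i,b_i)$ as marks. Pass to a further subsequence with a weak limit $R$. Under $R$, the conditional mean of the first mark given $x$ is $r(x)$. Let $b(x)$ be that of the second, so that $0\le b\le 1-r$. By Lemma 1 and (3),

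$$\int_{A\times B}1\{c(x,z)<\infty\}\left\{e^{-c(x,z)}r(x)b(z)-r(z)b(x)\right\}p_X(dx)\,p_X(dz)\le0$$

for all cells $A$ and $B$. Finite disjoint unions of such rectangles form a generating algebra, so (2) holds. Lemma 1, applied to truncations of $\psi$, shows that the weighted means converge to $\int\psi(r+b)\,dp_X/\int(r+b)\,dp_X$. ∎

**Proof of Theorem 3** *Step 1: validity.* Under a model in $H_t$, the counts in that model's own groups are multinomial. There are at most $(n+1)^{M_n}$ possible vectors $\hat q$, and each has probability at most $e^{-nI(\hat q\|q)}$. Hence

$$P\{P_n(t)\le\alpha\}\le\alpha(n+1)^{-2}\quad\text{under every model in } H_t. \tag{6}$$

*Step 2: resampling.* Suppose an event based on $n$ observations has probability at most $\beta$ throughout $H_t$. We claim that the same is true under any almost admissible model $(\pi,F,G,v)$ with $T(F)<t$.

Let $F_N$ be the empirical distribution of $N$ independent draws from $F$. Almost surely $v$ satisfies (1) on the draws, so the envelope gives an admissible $v_N$ that agrees with $v$ on them. For large $N$, the model $(\pi,F_N,G,v_N)$ lies in $H_t$. The probability of the event under this model is the integral of a fixed bounded function with respect to $F_N^n$. By the strong law for U-statistics, it converges to the probability under $(\pi,F,G,v)$. This proves the claim.

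Apply the claim to the event $\{L>t\}$ and let $t$ decrease to $T_L^\circ(p)$. This proves (b). In the same way, (6) gives

$$P_p\{L_n(\alpha)>T_L^\circ(p)\}\le\alpha(n+1)^{-2}.$$

Summing over $n$ proves the coverage statement in (a). The Borel–Cantelli lemma gives $\limsup L_n(\alpha)\le T_L^\circ(p)$ almost surely.

*Step 3: the upper bound on exponents.* Let $p'$ be generated by an almost admissible model with $T(F)<t$, and suppose $I=I(p\|p')<\infty$. By Step 2, $P_n'$ is a valid p-value under $p'$. Let $\Lambda_n$ be the log likelihood ratio of $p$ to $p'$. A change of measure gives

$$P_p\{P_n'\le e^{-n(I+2\epsilon)},\ \Lambda_n\le n(I+\epsilon)\}\le e^{-n\epsilon}.$$

Since $\Lambda_n/n\to I$ almost surely, it follows that $\limsup(-n^{-1}\log P_n')\le I$. This is the classical argument of Raghavachari (1970). Taking the infimum over $p'$ gives the bound $K(t-)$, which applies to $P_n(t)$ as well.

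*Step 4: the lower bound.* Put $\rho=\liminf D_n(t)$. We show that, almost surely, $K(t')\le\rho$ for all $t'>t$, and that $\rho=0$ implies $T_L^\circ(p)\le t$. The first statement completes (c). The second shows that $P_n(t)\to0$ for $t<T_L^\circ(p)$, which completes (a).

Assume $\rho<\infty$. Along a subsequence, choose models $(\nu_n,a_n,v_n)\in H_t$ whose grouped divergences tend to $\rho$. Represent $[0,1]$ by the compact space of nested dyadic intervals, on which the number represented is a continuous function. Let $\Omega$ be the product of $\bar{\mathcal X}$ and three copies of this space, with coordinates $\omega=(x,a,v,f)$.

Let $R_n$ be the empirical distribution of $(X,a_n(X),v_n(X),\phi(X),Y)$ on $\Omega\times\{0,1\}$, and let $Q_n$ be the distribution of the same vector under the chosen model. Pass to a subsequence along which $R_n\to R$ and $Q_n\to Q$ weakly. Write $R_0$ and $Q_0$ for the marginals on $\Omega$. The $(x,y)$ marginal of $R$ is $p$, and by continuity

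$$Q(d\omega,1)=av\,Q_0(d\omega),\qquad\int a(f-t)\,dQ_0\le0,\qquad f\ge\inf\phi\quad Q_0\text{-almost everywhere}. \tag{7}$$

Coarsening a partition cannot increase divergence, and the probabilities of the groups at any fixed level converge. So the divergence of $R$ from $Q$ on the groups of each level is at most $\rho$. The groups generate the Borel sets, so $I(R\|Q)\le\rho$.

Apply Lemma 1 to $|f-\phi(x)|$ and to

$$1\{c(x,x')<\infty\}\left[e^{-c(x,x')}v(1-v')-v'(1-v)\right]_+ .$$

Both functions vanish on the sample. Hence the first vanishes $R_0$-almost everywhere, and the second vanishes $R_0\times R_0$-almost everywhere. Let $\tilde Q$ be the restriction of $Q$ to $\{dR_0/dQ_0>0\}$. Its marginal $\tilde Q_0$ is equivalent to $R_0$, so it has the same two properties. Also $I(R\|\tilde Q)=I(R\|Q)$.

Let $\tilde\nu$ be the $x$ marginal of $\tilde Q_0$. Let $\tilde r(x)$ and $\tilde b(x)$ be the conditional means of $av$ and $a(1-v)$ given $x$ under $\tilde Q_0$. Multiply the pairwise inequality by $aa'$ and condition on $(x,x')$. This gives (2) for $(\tilde\nu,\tilde r,\tilde b)$. Thus $\tilde v=\tilde r/(\tilde r+\tilde b)$ satisfies (1) for almost every pair under the measure $\tilde F=(\tilde r+\tilde b)\tilde\nu$.

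It remains to restore the discarded mass. Choose $x_0$ with $\phi(x_0)\le\inf\phi+t'-t$, and define a model by

$$\pi F=\tilde F+\delta_{x_0}\int a\,d(Q_0-\tilde Q_0),\qquad(1-\pi)G=\tilde\nu-\tilde F+\delta_{x_0}\int(1-a)\,d(Q_0-\tilde Q_0),$$

with verification probability $\tilde v$. If $x_0$ is not an atom of $\tilde F$, redefine the logit $\tilde\ell(x_0)$ as the $\tilde F$-essential supremum of $\tilde\ell(x)-c(x,x_0)$ over the $x$ with $c(x,x_0)<\infty$. Then (1) holds for $(x,x_0)$ for almost every $x$, by definition. It holds for $(x_0,z)$ for almost every $z$, by Fubini's theorem and the triangle inequality. So the model is almost admissible.

By (7) and the choice of $x_0$,

$$\pi\int(\phi-t')\,dF\le\int a(f-t)\,dQ_0\le0.$$

The model generates a distribution $p'$ that is at least as large, on every set, as the $(x,y)$ marginal of $\tilde Q$. Therefore $I(p\|p')\le I(R\|\tilde Q)\le\rho$. In particular $p'(Y=1)>0$, and $K(t')\le\rho$.

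If $\rho=0$, then $R=Q=\tilde Q$ and no mass was discarded. In that case $p'=p$ and $T(F)\le t$. ∎

For Theorem 4, define the *shadow* of a Borel set $S$ to be the analytic set

$$S^\uparrow=\{z:c(x,z)\le\kappa'\text{ for some }x\in S\}.$$

The next lemma concentrates $\lambda_U$ on a set with a small shadow, in a way that $n$ observations can hardly detect.

**Lemma 2** *Let $(U,Z)$ be a ladder, let $n$ and $1/\delta$ be positive integers, and let $\epsilon>0$. There is a random probability density $h$ with respect to $\lambda_U$, taking countably many values, with two properties. First, each value is a bounded function with $\lambda_Z(\{h>0\}^\uparrow)\le\delta$. Second, the law of $n$ independent draws from $h\lambda_U$, averaged over $h$, is within $\epsilon$ of $\lambda_U^n$ in total variation. If the ladder is labelled, one can take $h\le1/\delta$.*

*Proof.* For $\lambda_U$-almost every $x$, the set $\{x\}^\uparrow$ is $\lambda_Z$-null. By lower semicontinuity, the shadows of shrinking balls about $x$ decrease to $\{x\}^\uparrow$. Partition $\mathcal X$ into countably many Borel sets of diameter at most $1/j$, and let $B_j(x)$ be the one that contains $x$. Then $\lambda_Z(B_j(x)^\uparrow)\to0$ for $\lambda_U$-almost every $x$.

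Fix $N>2n^2/\epsilon$, draw $U_1,\dots,U_N$ independently from $\lambda_U$, and set

$$h=\frac1N\sum_{i=1}^N\frac{1_{B_j(U_i)}}{\lambda_U(B_j(U_i))}.$$

A draw from $h\lambda_U$ selects an index $i$ and then a point of $B_j(U_i)$. Given that the $n$ selected indices are distinct, the points have joint law $\lambda_U^n$ after averaging over the $U_i$. An index is repeated with probability less than $\epsilon/2$. For large $j$, the shadow condition holds with probability greater than $1-\epsilon/2$. Conditioning on it gives the result.

For a labelled ladder, cut $[0,1]$ into $N$ equal intervals, and cut each interval into $1/\delta$ equal pieces. Select one piece uniformly and independently from each interval, and let $W$ be their union. Put $h(x)=\delta^{-1}1\{w(x)\in W\}$. The shadow lies in $\{z:w(z)\in W\}$, which has $\lambda_Z$-measure $\delta$. Moreover, $E\prod_ih(x_i)=1$ whenever the labels $w(x_i)$ lie in different intervals. That event has $\lambda_U^n$-probability at least $1-n^2/N$. ∎

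**Proof of Theorem 4** Put $\Delta=\kappa'-\kappa$. For a Borel set $S$, let $\ell_S$ be the envelope of the constant $\kappa'$ on $S$. Then $\ell_S=\kappa'$ on $S$, and $\ell_S\le0$ off $S^\uparrow$.

*Step 1: existence of $\phi$.* Take $S=\{h>0\}$ from Lemma 2 with $\delta=1/2$, and let $v_0$ have logit $\max(\ell_S,0)$. At $Z$, this logit is zero with probability at least $1/2$. It is at least $\Delta$ when $U\in S$, which has positive probability. So $v_0(Z)$ is not constant, and (4) holds when $\phi$ is a Borel version of $v_0$.

*Step 2: a gap.* For $\ell\ge0$, define

$$J(\ell)=\frac{E[\phi(Z)(1+e^{-\ell(Z)})]}{E[1+e^{-\ell(Z)}]}=\bar\phi+\frac{\operatorname{cov}\{\phi(Z),e^{-\ell(Z)}\}}{1+Ee^{-\ell(Z)}},$$

where $\bar\phi=E\phi(Z)$. Let $J_u$ be the infimum of $J(\ell)$ over admissible $\ell\ge u$. Adding $\Delta$ to the logit in (4) shows that $J_\Delta<\bar\phi$.

If $\ell\ge\Delta$, then $s=Ee^{-\ell(Z)}\le e^{-\Delta}$, and

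$$J(\ell-\Delta)-\bar\phi=\{J(\ell)-\bar\phi\}\left(1+\frac{e^\Delta-1}{1+e^\Delta s}\right).$$

The last factor is at least $(1+e^\Delta)/2$, which exceeds one. Hence $J_0<J_\Delta$. Fix $\delta\le(J_\Delta-J_0)/4$ with $1/\delta$ an integer, and put $\epsilon_1=\delta/4$.

*Step 3: two kinds of distribution.* For a Borel function $\sigma\ge0$ with $\int\sigma\,d\lambda_U=\epsilon_1$, define $p_\sigma$ as follows. Its $X$ marginal is $(\lambda_Z+\sigma\lambda_U)/(1+\epsilon_1)$. The logit of $r$ is $0$ on the first component and $\kappa'$ on the second. This is possible because the components are mutually singular.

An admissible $v$ occurs in a model that generates $p_\sigma$ exactly when $v\ge r$ almost everywhere, and then $a=r/v$. On the first component $a=(1+e^{-\ell})/2\ge1/2$. So $F$ gives the second component mass at most $2\epsilon_1$, and $|T(F)-J(\ell)|\le\delta/2$.

If $\sigma>0$ everywhere, then $\ell(U)\ge\kappa'$ almost surely, so $\ell(Z)\ge\Delta$ almost surely. Thus $J(\ell)=J(\max(\ell,\Delta))\ge J_\Delta$, and

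$$T_L(p_\sigma)\ge J_\Delta-\delta/2. \tag{8}$$

Suppose instead that $\sigma$ vanishes off a Borel set $S$ with $\lambda_Z(S^\uparrow)\le\delta$. For any admissible $\ell\ge0$, the admissible logit $\max(\ell,\ell_S)$ occurs in a model that generates $p_\sigma$. It differs from $\ell$ only on $S^\uparrow$. The weights $1+e^{-\ell}$ lie in $[1,2]$, so $J$ changes by at most $\delta$. Therefore

$$T_L(p_\sigma)\le J_0+3\delta/2\le J_\Delta-5\delta/2. \tag{9}$$

*Step 4: one distribution that misleads the estimator infinitely often.* Let $E_n=\{\hat T_n>J_\Delta-\delta\}$, and write $P_\sigma$ for probability under $p_\sigma$. We construct bounded functions $\tau_k\ge0$ and numbers $\epsilon_k>0$ with $\int\tau_k\,d\lambda_U=\epsilon_1-\epsilon_k$, starting from $\tau_1=0$.

The function $\tau_k+\epsilon_k$ is bounded away from zero and infinity. By (8) and the assumed consistency, there is an $n_k\ge k$ with $P_{\tau_k+\epsilon_k}(E_{n_k})>1-1/k$.

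Apply Lemma 2 with sample size $n_k$, shadow bound $2^{-k}\delta$ and error $1/k$. A sample from $p_{\tau_k+\epsilon_kh}$ uses at most $n_k$ draws from $h\lambda_U$ and otherwise does not depend on $h$. So some value $h_k$ of $h$ satisfies $P_{\tau_k+\epsilon_kh_k}(E_{n_k})>1-2/k$. Set

$$\epsilon_{k+1}=\min\{\epsilon_k/4,\ 1/(kn_k)\},\qquad\tau_{k+1}=\tau_k+(\epsilon_k-\epsilon_{k+1})h_k.$$

Let $\sigma=\lim\tau_k$, which has integral $\epsilon_1$. Both $\sigma$ and $\tau_k+\epsilon_kh_k$ are at least $\tau_{k+1}$, whose integral is $\epsilon_1-\epsilon_{k+1}$. The two corresponding distributions are therefore within $\epsilon_{k+1}$ in total variation. It follows that $P_\sigma(E_{n_k})>1-3/k$ for every $k$.

But $\sigma$ vanishes off $\bigcup_k\{h_k>0\}$, whose shadow has measure at most $\sum_k2^{-k}\delta=\delta$. So (9) holds, and the theorem follows with $\eta=\delta$.

For a labelled ladder, $h_k\le2^k/\delta$ and $\epsilon_k\le4^{-k}\delta$. Hence $\sigma\le1$ and $dp_X/d\lambda\le2$. ∎

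**Proof of Theorem 6** List the monotone coordinates first and the excluded coordinates next.

(a) Let $U$ be uniform on the half of the cube where $x_1<1/2$, and obtain $Z$ by adding $1/2$ to that coordinate. Then $U\preceq Z$. Almost surely $U'$ and $Z$ differ in the last coordinate, in which $v$ is arbitrary. That coordinate serves as the label.

(b) If $d_m=0$, all points are comparable and (5) fails. Otherwise the monotone coordinates of $U$ have a density $g$. Almost every point of $\{g>0\}$ is a Lebesgue density point of that set, so the orthant below it has positive probability. Thus $P(U'\preceq U)>0$, contrary to (5).

(c) If $d_m\le1$, any two points are comparable, so (5) fails.

Suppose $d_m=2$ and $d_e=0$, and let $(U,Z)$ be a ladder. Since $U\preceq Z$ and $U\ne Z$, there are a coordinate, say the first, and a rational $u$ with $P(U_1<u<Z_1)>0$. When two independent copies both lie in this event, $U_2\le U_2'$ implies $U\preceq Z'$, and $U_2'\le U_2$ implies $U'\preceq Z$. Both conclusions have probability zero, which is a contradiction.

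In the remaining cases, take $S$ uniform on $[0,1]$, $U=(S,1-S,0,0,\dots)$ and $Z=(S,1-S,1,0,\dots)$. Then $U'\preceq Z$ only if $S'=S$, so this is a ladder.

Finally, if $d_m\ge1$, then $v_0=(1+x_1)/2$ is admissible. In both constructions $Z_1$ is not constant, which gives (4). ∎

**Proof of Theorem 7** Put $\gamma_n^2=2n^{-1}\log\{(M_n+1)(n+1)^2/\alpha\}$. Let $\hat B_n$ be the minimum of $n^{-1}\sum m_i-\gamma_n$ over $m_i\in[0,1]$, subject to two sets of constraints. First, $m_i\le m_j$ whenever $X_i\preceq X_j$. Second, $n^{-1}\sum_{X_i\in A}(Y_i-m_i)\le\gamma_n$ for every cell $A$ of $\mathcal A_1,\dots,\mathcal A_{k_n}$.

For any $m$ in the definition of $B(p)$, try $m_i=m(X_i)$. Hoeffding's inequality gives $P(\hat B_n>\int m\,dp_X)\le\alpha(n+1)^{-2}$. This proves validity, and it shows that $\limsup\hat B_n\le B(p)$ almost surely.

Conversely, use the minimizing $m_i$ as marks, and take a weak limit along a subsequence that attains $\liminf\hat B_n$. Let $m(x)$ be the conditional mean of the mark given $x$. Then $\int m\,dp_X=\liminf\hat B_n$, and the cell constraints give $m\ge r$ almost everywhere. Lemma 1 with $\Psi=1\{x\preceq x'\}(s-s')_+$ shows that $m$ preserves the order on almost every pair. If $p_X\in\mathcal M$ and $\mathcal M$ contains no ladder, Theorem 1(a) gives an order-preserving version of $m$. Hence $\liminf\hat B_n\ge B(p)$.

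If there is a ladder, use the distributions $p_\sigma$ from the proof of Theorem 4, with every zero representing a missing outcome. They are compatible with the model, since the outcome may be identically one. If $\sigma>0$ everywhere, then $B(p_\sigma)\ge1/(1+e^{-\Delta})>1/2$. If $\sigma$ vanishes off $S$ and $\lambda_Z(S^\uparrow)\le\delta$, the function with logit $\max(\ell_S,0)$ gives $B(p_\sigma)\le1/2+\delta+\epsilon_1$. For small $\delta$ these two ranges are separated. Step 4 of that proof then applies with a threshold between them. ∎

## References

Andrews, D. W. K., and Shi, X. (2013), "Inference Based on Conditional Moment Inequalities," *Econometrica*, 81, 609–666.

Barber, R. F. (2020), "Is Distribution-Free Inference Possible for Binary Regression?" *Electronic Journal of Statistics*, 14, 3487–3524.

Beiglböck, M., Goldstern, M., Maresch, G., and Schachermayer, W. (2009), "Optimal and Better Transport Plans," *Journal of Functional Analysis*, 256, 1907–1927.

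Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026), "Topological Criteria for Hypothesis Testing with Finite-Precision Measurements," arXiv:2601.13946.

Chernozhukov, V., Hong, H., and Tamer, E. (2007), "Estimation and Confidence Regions for Parameter Sets in Econometric Models," *Econometrica*, 75, 1243–1284.

Chernozhukov, V., Lee, S., and Rosen, A. M. (2013), "Intersection Bounds: Estimation and Inference," *Econometrica*, 81, 667–737.

Dembo, A., and Peres, Y. (1994), "A Topological Criterion for Hypothesis Testing," *The Annals of Statistics*, 22, 106–117.

Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., and Samorodnitsky, A. (2002), "Monotonicity Testing over General Poset Domains," *Proceedings of the 34th ACM Symposium on Theory of Computing*, 474–483.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

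Hoeffding, W. (1965), "Asymptotically Optimal Tests for Multinomial Distributions," *The Annals of Mathematical Statistics*, 36, 369–401.

Hosmer, D. W., and Lemeshow, S. (1980), "Goodness of Fit Tests for the Multiple Logistic Regression Model," *Communications in Statistics, Theory and Methods*, 9, 1043–1069.

Kellerer, H. G. (1984), "Duality Theorems for Marginal Problems," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 399–432.

Lambert, D., and Tierney, L. (1997), "Nonparametric Maximum Likelihood Estimation from Samples with Irrelevant Data and Verification Bias," *Journal of the American Statistical Association*, 92, 937–944.

Le Cam, L., and Schwartz, L. (1960), "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *The Annals of Mathematical Statistics*, 31, 140–150.

Manski, C. F. (1990), "Nonparametric Bounds on Treatment Effects," *American Economic Review*, 80, 319–323.

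Manski, C. F., and Pepper, J. V. (2000), "Monotone Instrumental Variables: With an Application to the Returns to Schooling," *Econometrica*, 68, 997–1010.

Müller, M. M., Luo, Y., and Barber, R. F. (2025), "Are All Models Wrong? Fundamental Limits in Distribution-Free Empirical Model Falsification," arXiv:2502.06765.

Mycielski, J. (1967), "Algebraic Independence and Measure," *Fundamenta Mathematicae*, 61, 165–169.

Raghavachari, M. (1970), "On a Theorem of Bahadur on the Rate of Convergence of Test Statistics," *The Annals of Mathematical Statistics*, 41, 1695–1699.

Ram, A., and Ramdas, A. (2026), "The Optimal Betting Wealth Growth Rate," arXiv:2604.25280.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Rosenbaum, P. R. (1987), "Sensitivity Analysis for Certain Permutation Inferences in Matched Observational Studies," *Biometrika*, 74, 13–26.

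Shah, R. D., and Peters, J. (2020), "The Hardness of Conditional Independence Testing and the Generalised Covariance Measure," *The Annals of Statistics*, 48, 1514–1538.

Tusnády, G. (1977), "On Asymptotically Optimal Tests," *The Annals of Statistics*, 5, 385–393.
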